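# Uniqueness of Multiple Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Multiple decomposition of Yang, Zheng and Bai writes a tensor of order $N$ as a product of $N$ factor tensors, each latent index being shared by all factors but one. The factors are meant to carry features of the corresponding modes. However, it does not seem to have been asked whether the tensor determines them, and in order three it does not. We show that every order $N\ge4$ behaves differently. Generic factor tensors are determined up to permutation and scaling, as in CP decomposition, almost as soon as they have fewer entries than the tensor itself. For $I\times\cdots\times I$ tensors with all short dimensions equal to $r$, uniqueness begins at $I=N^{1/(N-1)}r+O(1)$. We also treat unequal dimensions and obtain the explicit sufficient condition $I>(N-1)r$, valid for all sizes. The proof evaluates the Jacobian at a sparse factor and then passes from local to global uniqueness at the cost of one slice in each mode. Finally, we show that the same threshold gives the network width at which the factor functions of Implicit Multiple Tensor Decomposition become unique.

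**Key words.** Multiple decomposition, triple decomposition, uniqueness, generic identifiability, implicit neural representation.

## 1. Introduction

Tensor decompositions are used both to compress multi-dimensional data and to extract latent features. The second use requires the factors to be determined by the data. The CANDECOMP/PARAFAC (CP) decomposition has this property. Its rank-one terms are unique under Kruskal's condition [7], and generically for much larger ranks [3, 9]. The factor matrices of a Tucker decomposition, by contrast, are determined at best up to changes of basis [6]. Between the two lie constrained CP models, in which different terms share vectors. Their uniqueness has been studied through deterministic conditions on the factor and constraint matrices, mostly in order three [5, 12].

Tensor networks on graphs, such as the Tensor Train, the Tensor Ring and the Fully Connected Tensor Network, resemble Tucker decomposition in this respect. An invertible matrix and its inverse can be inserted on any edge without changing the tensor. Bernardi, De Lazzari and Gesmundo [2] proved that these transformations account for the continuous symmetries of the underlying graph tensor, extending a result of de Groote [4]. They deduced an upper bound on the dimension of the model, which is exact when the factor unfoldings have full column rank. The triple decomposition of Qi *et al.* [11] is a network on a triangle and has the same ambiguity.

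Yang, Zheng and Bai [13] recently extended triple decomposition to arbitrary order. Their Multiple decomposition represents an $I_1\times\cdots\times I_N$ tensor by $N$ factor tensors with short dimensions $r_1,\dots,r_N$. They compared its rank with the CP and Tucker ranks, and obtained Implicit Multiple Tensor Decomposition (IMTD) by generating the factors with neural networks. In their construction each latent index occurs in $N-1$ factors. For $N\ge4$ it is therefore no longer an edge, and a change of basis has no evident way to cancel. This raises a question that, to our knowledge, has not been considered: *does a tensor determine the factors of its Multiple decomposition, and for how large short dimensions?*

The natural limit is set by the ratio $\theta$ of the number of factor entries to the number of tensor entries. We prove that generic uniqueness holds essentially up to $\theta=1$. Near this limit, for cubical tensors, the factor unfoldings have $I$ rows and on the order of $I^{N-1}$ columns, so they are far from having full column rank. The decomposition also has on the order of $I^N$ rank-one terms, which exceeds the largest possible CP rank. Thus its uniqueness cannot be inherited from that of a CP decomposition.

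Our contributions are the following.

- We determine all symmetries of the Multiple product for $N\ge4$. They consist of permutations of the latent indices and scalings of the fibers. We then show that a Jacobian rank condition in one format implies generic global uniqueness in every format that is larger in each mode.
- We locate the uniqueness threshold. When the dimensions are comparable, generic factors are unique for $\theta\le1-c/\min_n I_n$, where $c$ is a constant, and are not unique for $\theta\ge1+1/(\min_n I_n-1)$. For arbitrary dimensions, $\min_n I_n>(N-1)\max_n r_n$ is sufficient.
- We transfer both conclusions to IMTD, with the width of the last hidden layer in the role of $I_n$.

Section 2 fixes notation and definitions. Section 3 reduces uniqueness to a condition on the Jacobian, which is analyzed in Section 4. Section 5 establishes the threshold and applies it to IMTD, and Section 6 concludes.

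## 2. Preliminary

Vectors, matrices and tensors are written as $\mathbf a$, $\mathbf A$ and $\mathcal A$, and $\mathbf e_i$ is a coordinate vector. We write $\mathcal X_{(n)}$ for the mode-$n$ unfolding, $\times_n$ for the mode-$n$ product [6], and $[k]=\{1,\dots,k\}$. Throughout,
$$N\ge4,\qquad M:=N-2.$$
The format $\mathbf I=(I_1,\dots,I_N)$ and the short dimensions $\mathbf r=(r_1,\dots,r_N)$ are vectors of positive integers, with extreme entries $I_{\min}$, $r_{\min}$ and $r_{\max}$. Put
$$R_n=\prod_{j\ne n}r_j,\qquad \theta_n=\frac{I_nR_n}{I_1\cdots I_N}=\prod_{j\ne n}\frac{r_j}{I_j},\qquad \theta=\theta_1+\cdots+\theta_N.$$

Let $P=[r_1]\times\cdots\times[r_N]$, and let $p^{(n)}$ denote $p\in P$ with its $n$th coordinate deleted. In a product of sets $[r_j]$, a *$j$-line* is obtained by varying coordinate $j$ of a point and fixing the others. A subset is *$\Delta$-thin* if it has at most $\Delta$ points on every line.

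**Definition 2.1. (Multiple decomposition [13])** Let $\mathcal A_n$ have size $r_1\times\cdots\times r_{n-1}\times I_n\times r_{n+1}\times\cdots\times r_N$, with mode-$n$ fibers $\mathbf a_n(p)=\mathcal A_n(p_1,\dots,p_{n-1},:,p_{n+1},\dots,p_N)$. The Multiple product is
$$[\mathcal A_1\cdots\mathcal A_N]=\sum_{p\in P}\mathbf a_1(p)\otimes\cdots\otimes\mathbf a_N(p).$$
Writing a tensor in this form is called a Multiple decomposition.

Note that $\mathbf a_n$ is constant on $n$-lines. Let $\mathbf A_n$ be the $I_n\times R_n$ unfolding of $\mathcal A_n$, let $A=(\mathbf A_1,\dots,\mathbf A_N)$, and denote the product by $\Phi(A)$. Then
$$\Phi(A)=\mathcal T\times_1\mathbf A_1\cdots\times_N\mathbf A_N,\qquad \mathcal T:=\sum_{p\in P}\mathbf e_{p^{(1)}}\otimes\cdots\otimes\mathbf e_{p^{(N)}}. \tag{2.1}$$
The core $\mathcal T$ also arises in hyperclique detection [8]. As in [13, Theorem 3.3],
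$$\Phi(A)_{(n)}=\mathbf A_n\mathbf E_n(A)^\top, \tag{2.2}$$
where the $R_n$ columns of $\mathbf E_n(A)$ are the vectorized tensors $\sum_{p_n}\bigotimes_{j\ne n}\mathbf a_j(p)$.

We work over $\mathbb C$, and *generic* means outside a proper algebraic subset. A generic statement about factors therefore also holds for almost all real factors.

Let $\Lambda$ be the vector space of tuples $\lambda=(\lambda_1,\dots,\lambda_N)$ of functions on $P$ such that $\lambda_n$ does not depend on $p_n$. Write $\lambda\cdot A$ for the tuple with fibers $\lambda_n(p)\mathbf a_n(p)$. The group of *scalings* and its tangent space at the identity are
$$\Gamma=\Big\{\lambda\in\Lambda:\prod_n\lambda_n\equiv1\Big\},\qquad \mathfrak g=\Big\{\lambda\in\Lambda:\sum_n\lambda_n\equiv0\Big\}.$$
The image of $\lambda\mapsto\sum_n\lambda_n$ is the kernel of $\bigotimes_n\mathbb C^{r_n}\to\bigotimes_n(\mathbb C^{r_n}/\mathbb C\mathbf 1)$. Hence $\Gamma$ and $\mathfrak g$ have dimension
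$$g=\sum_nR_n-\prod_nr_n+\prod_n(r_n-1). \tag{2.3}$$

**Definition 2.2. (Uniqueness)** Tuples $A$ and $B$ with the same $\mathbf I$ and $\mathbf r$ are *equivalent* if there are $\lambda\in\Gamma$ and permutations $\pi_j$ of $[r_j]$ such that
$$\mathbf b_n(p)=\lambda_n(p)\,\mathbf a_n\big(\pi_1(p_1),\dots,\pi_N(p_N)\big)\quad\text{for all }n,p.$$
The tuple $A$ is *unique* if every $B$ with $\Phi(B)=\Phi(A)$ is equivalent to it. The pair $(\mathbf I,\mathbf r)$ is *generically unique* if a generic $A$ is unique.

Equivalent tuples have the same product. In particular, $\mathfrak g\cdot A\subseteq\ker d\Phi_A$, and $\mathfrak g\cdot A$ has dimension $g$ when $A$ has no zero fiber.

**Definition 2.3. (Local identifiability)** A tuple $A$ is *regular* if it has no zero fiber and $\ker d\Phi_A=\mathfrak g\cdot A$. The pair $(\mathbf I,\mathbf r)$ is *locally identifiable* if a generic $A$ is regular. Equivalently, $\dim\ker d\Phi_A\le g$ for at least one $A$.

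If $A$ is regular, then every $\mathbf E_n(A)$ has full column rank. Otherwise (2.2) would give a nonzero element of $\ker d\Phi_A$ supported in the $n$th factor, and $\mathfrak g\cdot A$ has no such element.

We use three standard facts.

1. Linear independence is a Zariski open condition, and so is directness of a sum of algebraically varying subspaces of constant dimensions. It suffices to verify such a condition at one specialization.
2. Let a polynomial map on an irreducible variety $V$ have image closure $\Sigma$. Then its generic Jacobian rank is $\dim\Sigma$, and the preimage of a generic point of $\Sigma$ has pure dimension $\dim V-\dim\Sigma$. In particular, generic uniqueness implies local identifiability.
3. Projections of constructible sets are constructible, and a dense constructible set contains a nonempty Zariski open set.

## 3. Local and global uniqueness

We begin with the symmetries of the core $\mathcal T$. We then use them to relate the two notions just defined.

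### 3.1. Symmetries of the Multiple product

**Theorem 3.1.** *Suppose that $\mathcal T\times_1\mathbf G_1\cdots\times_N\mathbf G_N=\mathcal T$. Then there are $\lambda\in\Gamma$ and a coordinatewise permutation $\pi=(\pi_1,\dots,\pi_N)$ of $P$ such that*
$$\mathbf G_n\mathbf e_{p^{(n)}}=\lambda_n(p)\,\mathbf e_{\pi(p)^{(n)}}\quad\text{for all }n,p. \tag{3.1}$$
*Consequently, $A$ is unique whenever all $\mathbf A_n$ have full column rank.*

*Proof.* Any two of the tuples $p^{(1)},\dots,p^{(N)}$ determine $p$. Hence the rows of $\mathcal T_{(n)}$ are nonzero with disjoint supports, and every $\mathbf G_n$ is invertible.

For $\boldsymbol\xi\in\mathbb C^{R_1}$, put
$$\mathcal T(\boldsymbol\xi)=\mathcal T\times_1\boldsymbol\xi^\top=\sum_p\xi_{p^{(1)}}\,\mathbf e_{p^{(2)}}\otimes\cdots\otimes\mathbf e_{p^{(N)}}.$$
Fix $m\ge2$. A column index of the mode-$m$ unfolding contains $N-2\ge2$ of the tuples $p^{(j)}$, so each column has at most one nonzero entry. The rank is thus the number of nonzero rows. This is $r_1$ times the number of distinct tuples obtained by deleting coordinate $m$ from the points of $\operatorname{supp}\boldsymbol\xi$.

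Two points that differ in coordinate $j$ remain distinct after deletion of any coordinate $m\ne j$. Therefore these ranks equal $r_1$ for all $m\ge2$ if and only if $\boldsymbol\xi$ has exactly one nonzero entry. Since
$$\mathcal T(\boldsymbol\xi)=\mathcal T(\mathbf G_1^\top\boldsymbol\xi)\times_2\mathbf G_2\cdots\times_N\mathbf G_N,$$
the matrix $\mathbf G_1^\top$ preserves such vectors. So $\mathbf G_1$ is a scaled permutation matrix, and by symmetry so is every $\mathbf G_n$.

These matrices permute the nonzero entries of $\mathcal T$. This gives (3.1) for some bijection $\pi$ of $P$ and some $\lambda\in\Gamma$. By (3.1), $\pi$ maps $n$-lines into $n$-lines. Thus coordinate $j$ of $\pi(p)$ is unaffected by $p_n$ for $n\ne j$, which means that $\pi$ acts coordinatewise.

Finally, let all $\mathbf A_n$ have full column rank, and let $\Phi(B)=\Phi(A)$. By (2.1), $\Phi(A)_{(n)}$ has the same column space as $\mathbf A_n$. This $R_n$-dimensional space is contained in the column space of $\mathbf B_n$, so $\mathbf B_n=\mathbf A_n\mathbf G_n$ for some $\mathbf G_n$. Applying left inverses of the $\mathbf A_n$ shows that the $\mathbf G_n$ fix $\mathcal T$. By (3.1), $B$ is equivalent to $A$. ∎

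**Remark 3.1.** The restriction $N\ge4$ is necessary. For $N=3$, replacing $\mathcal A_1,\mathcal A_2$ by $\mathcal A_1\times_3\mathbf G$ and $\mathcal A_2\times_3\mathbf G^{-\top}$ preserves the product for every invertible $\mathbf G$.

### 3.2. The relation between local identifiability and uniqueness

Full column rank requires $I_n\ge R_n$. The next theorem makes Theorem 3.1 applicable in much smaller formats. The idea of removing finitely many alternatives with additional generic data is familiar from matrix completion [10]. For secant varieties, a different passage from local to global identifiability is given in [9].

**Theorem 3.2.** *If $(\mathbf I,\mathbf r)$ is locally identifiable and $\widetilde I_n>I_n$ for all $n$, then $(\widetilde{\mathbf I},\mathbf r)$ is generically unique.*

*Proof.* Let $A$ be generic of format $\mathbf I$. We first show that $\Phi^{-1}(\Phi(A))$ is a finite union of $\Gamma$-orbits of regular tuples.

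This preimage has pure dimension $g$. The nonregular tuples form a proper algebraic subset. By the second standard fact, applied to the components of this subset, they meet the preimage in dimension less than $g$. Hence every component $V$ of the preimage contains a regular tuple $B$ that lies on no other component.

The set $\Gamma$ is closed in $\Lambda$, and $\lambda\mapsto\lambda\cdot B$ is linear and injective. So $\Gamma\cdot B$ is a closed subset of the preimage of pure dimension $g$. Its component through $B$ must equal $V$, which proves the claim.

Fix a regular representative $B$ of each of these finitely many orbits. Choose a right inverse $\mathbf K_n$ of $\mathbf E_n(B)^\top$, put $\mathbf G_n=\mathbf E_n(A)^\top\mathbf K_n$, and define the multilinear form
$$f_B(\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_N)=\big(\mathcal T-\mathcal T\times_1\mathbf G_1\cdots\times_N\mathbf G_N\big)\times_1\boldsymbol\alpha_1^\top\cdots\times_N\boldsymbol\alpha_N^\top.$$
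Now extend $A$ to a tuple $\widetilde A$ of format $\widetilde{\mathbf I}$ by appending generic rows, and let $\boldsymbol\alpha_n^\top$ be row $I_n+1$ of $\widetilde{\mathbf A}_n$. The forms $f_B$ were fixed before these rows were chosen. Therefore a form $f_B$ vanishes at $(\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_N)$ only if it vanishes identically.

Suppose that $\Phi(\widetilde B)=\Phi(\widetilde A)$. The leading rows of $\widetilde B$ decompose $\Phi(A)$, so after a scaling they form one of the representatives $B$. Comparing the entries with $i_j\le I_j$ for all $j\ne n$ gives
$$\widetilde{\mathbf B}_n\mathbf E_n(B)^\top=\widetilde{\mathbf A}_n\mathbf E_n(A)^\top,\qquad\text{hence}\qquad\widetilde{\mathbf B}_n=\widetilde{\mathbf A}_n\mathbf G_n.$$
Comparing the entry $(I_1+1,\dots,I_N+1)$ then gives $f_B(\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_N)=0$. Thus the $\mathbf G_n$ fix $\mathcal T$, and $\widetilde B$ is equivalent to $\widetilde A$ by Theorem 3.1.

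The nonunique tuples of format $\widetilde{\mathbf I}$ form a constructible set. We have shown that it contains no nonempty Zariski open set, so it lies in a proper algebraic subset. ∎

**Remark 3.2.** For any prescribed dimensions, generic uniqueness can thus be certified by a single exact computation showing $\dim\ker d\Phi_A\le g$ in a smaller format.

## 4. Jacobian analysis

To prove local identifiability, we take the rows of $\mathbf A_1$ to be indicator vectors of small sets and leave the other factors generic. This section describes the sets we need and then constructs them.

### 4.1. A covering criterion

Let $Q=[r_2]\times\cdots\times[r_N]$, and write $p=(t,q)$ with $t\in[r_1]$ and $q\in Q$. Put
$$\mathcal V(p)=\mathbf a_2(p)\otimes\cdots\otimes\mathbf a_N(p),\qquad \mathcal S(q)=\sum_{t}\mathcal V(t,q).$$
For $m\ge2$, let $T_m(p)$ be the subspace obtained from $\mathcal V(p)$ by letting the factor $\mathbf a_m(p)$ range over $\mathbb C^{I_m}$. Then $T(p)=\sum_{m\ge2}T_m(p)$ is the tangent space to the set of rank-one tensors at $\mathcal V(p)$. Let $F_m=\{q\in Q:q_m=1\}$.

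**Definition 4.1. (Separated set)** A set $C\subseteq Q$ is *separated* if, for generic $\mathbf A_2,\dots,\mathbf A_N$, the sum
$$\sum_{p\in[r_1]\times C}T(p)+\sum_{q\in Q\setminus C}\mathbb C\,\mathcal V(1,q) \tag{4.1}$$
is a direct sum of all its terms. It is *$m$-separated* if this holds with $T_m(p)$ in place of $T(p)$.

**Theorem 4.1.** *Suppose that a family of at most $I_1$ subsets of $Q$ has the following properties for each $m=2,\dots,N$.*

1. *Some separated members of the family have a union $L_m\subseteq F_m$ that meets every $j$-line in $F_m$, for all $j\ne1,m$.*
2. *Some $m$-separated members of the family have union $F_m$.*

*Then $(\mathbf I,\mathbf r)$ is locally identifiable.*

*Proof.* Choose generic $\mathbf A_2,\dots,\mathbf A_N$, and multiply $\mathbf a_2(t,q)$ by $\varepsilon\ne0$ for all $t\ne1$. The spaces $T(p)$ and $T_m(p)$ do not change, while $\mathcal S(q)\to\mathcal V(1,q)$ as $\varepsilon\to0$. Fix $\varepsilon$ so small that the finitely many sums (4.1) under consideration remain direct with $\mathcal S(q)$ in place of $\mathcal V(1,q)$. In particular, the tensors $\mathcal S(q)$, $q\in Q$, are linearly independent.

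Let the rows of $\mathbf A_1$ be the indicator vectors of the members of the family, completed by zero rows. Take $\dot A\in\ker d\Phi_A$, and use dots for derivatives in the direction $\dot A$. If row $i$ is the indicator of $C$, then slice $i$ of $d\Phi_A(\dot A)=0$ reads
$$\sum_{q\in C}\sum_t\Big(\dot{\mathcal V}(t,q)+\dot{\mathbf A}_1(i,q)\mathcal V(t,q)\Big)+\sum_{q\notin C}\dot{\mathbf A}_1(i,q)\mathcal S(q)=0.$$
For the separated sets in condition 1, directness yields
$$\dot{\mathcal V}(t,q)=-\dot{\mathbf A}_1(i,q)\,\mathcal V(t,q)\qquad(t\in[r_1],\ q\in C). \tag{4.2}$$
Contract mode $j\ge2$ of (4.2) with any functional that annihilates $\mathbf a_j(t,q)$. This shows that $\dot{\mathbf a}_j(t,q)$ is a multiple of $\mathbf a_j(t,q)$.

Both vectors are constant on $j$-lines. By condition 1, the same conclusion therefore holds on all of $[r_1]\times F_m$ for $j\ne1,m$. On this set we then have $\dot{\mathcal V}(p)\in T_m(p)$, so (4.2) also holds for the $m$-separated sets in condition 2. Every $m$-line of $Q$ meets $F_m$. Consequently,
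$$\dot{\mathbf a}_m(p)=\lambda_m(p)\mathbf a_m(p)\qquad(m\ge2,\ p\in P),$$
where $\lambda_m$ does not depend on $p_m$.

Put $\omega=\sum_{m\ge2}\lambda_m$, so that $\dot{\mathcal V}=\omega\mathcal V$. For fixed $t$, let $f(q)=\omega(t,q)-\omega(1,q)$. By (4.2), $f$ vanishes on every $F_m$. It is also a sum of functions that each omit one coordinate, and hence
$$\sum_{D\subseteq\{2,\dots,N\}}(-1)^{|D|}f(q^D)=0,$$
where $q^D$ is $q$ with the coordinates in $D$ replaced by $1$. All terms with $D\ne\emptyset$ vanish, so $f\equiv0$.

Thus $\lambda_1:=-\omega$ does not depend on $t$, and $\lambda\in\mathfrak g$. The kernel element $\dot A-\lambda\cdot A$ is supported in the first factor. It is zero because the $\mathcal S(q)$ are independent. Therefore $\dim\ker d\Phi_A\le g$. ∎

### 4.2. Construction of separated sets

Fix $m\ge2$, and put
$$Y=\prod_{j\ne1,m}[r_j],\qquad J=\prod_{j\ne1,m}I_j,\qquad d=I_{\min},\qquad \mathcal Z(p)=\bigotimes_{j\ne1,m}\mathbf a_j(p).$$
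Each product has $M\ge2$ factors. We identify $F_m$ with $Y$ and write $p=(t,u,y)$, where $t=p_1$, $u=p_m$ and $y\in Y$. The fiber $\mathbf a_m(p)$ is then written $\mathbf a_m(t,y)$.

The first two lemmas use the splitting method of Abo, Ottaviani and Peterson [1]: specialize the vectors of one mode into complementary subspaces, and check each resulting component separately. Each check gives a nonempty Zariski open condition on the remaining vectors, so different components may use different specializations. The first lemma allows shared vectors. The second is a convenient weak form of nondefectivity for Segre varieties.

**Lemma 4.2.** *Let $K\subseteq P$ have at most $\Delta$ points on each $j$-line, for $j\ne1,m$. If*
$$|K|\le\Big(1-\frac{M\Delta(\Delta-1)}d\Big)J,$$
*then the tensors $\mathcal Z(p)$, $p\in K$, are generically linearly independent.*

*Proof.* We may assume $K\ne\emptyset$, so $M\Delta(\Delta-1)<d$. Fix $n\ne1,m$ and put $J'=J/I_n\ge d$. We color the $n$-lines that meet $K$ one at a time with $I_n$ colors. Each point of $K$ takes the color of its line. We maintain two rules:

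- Each color has at most $J'$ points of $K$.
- Distinct points of $K$ on a common $j$-line, $j\ne1,m,n$, have different colors.

For a new line, the second rule excludes at most $(M-1)\Delta(\Delta-1)$ colors. If the first rule excluded all the others, the number of points already colored would be at least
$$\big(I_n-(M-1)\Delta(\Delta-1)\big)(J'-\Delta+1)\ge\Big(1-\frac{M\Delta(\Delta-1)}d\Big)J\ge|K|.$$
This is impossible, so the coloring can be completed.

Set $\mathbf a_n(p)=\mathbf e_i$ on the lines of color $i$. Within one color, the remaining factors of the $\mathcal Z(p)$ are independent variables. They form at most $J'$ rank-one tensors in a space of dimension $J'$, which can be chosen linearly independent. ∎

**Lemma 4.3.** *Let $W$ be a vector space of dimension $v\ge M$, and let the integers $k,h,H$ satisfy*
$$1\le k<d,\qquad h\le\lfloor v/M\rfloor k^{M-1},\qquad 0\le h\le H\le(d-k)^M.$$
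*Take generic $\mathbf x_1,\dots,\mathbf x_h\in W$ and generic rank-one tensors $\mathcal Z_1,\dots,\mathcal Z_H\in\bigotimes_{j\ne1,m}\mathbb C^{I_j}$. Then the tangent spaces at $\mathbf x_\nu\otimes\mathcal Z_\nu$ for $\nu\le h$, together with the spaces $W\otimes\mathcal Z_\nu$ for $\nu>h$, form a direct sum.*

*Proof.* Split $W$ into $\lfloor v/M\rfloor$ summands of dimension at least $M$. Assign at most $k^{M-1}$ of the indices $\nu\le h$ to each summand, and choose $\mathbf x_\nu$ generic in its summand. All the spaces in the statement split accordingly. In the component of a summand $W'$, an index assigned to $W'$ contributes its tangent space within that component. Every other index contributes $W'\otimes\mathcal Z_\nu$.

To check this component, specialize the $\mathcal Z_\nu$ to distinct coordinate tensors, whose positions we call cells. For the indices assigned to $W'$, use cells in $[k]^M$ with coordinate sum divisible by $k$. There are $k^{M-1}$ such cells, and any two differ in at least two coordinates. For the other indices, use cells with all coordinates greater than $k$.

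The tangent space of an assigned index $\nu$ is the direct sum of $W'$ at its own cell and $\mathbb C\mathbf x_\nu$ at each neighboring cell, meaning each cell that differs from it in exactly one coordinate. Since $M\ge2$, such a neighbor is not one of the chosen cells. Any cell is a neighbor of at most $M$ cells of assigned indices, one in each direction, and any $M$ of the generic vectors $\mathbf x_\nu\in W'$ are independent. So the sum is direct at every cell. ∎

**Lemma 4.4.** *For every integer $h\ge1$, the set $Y$ has a partition into $h$ possibly empty parts, each of size at most $\lceil|Y|/h\rceil$ and each $(\lceil r_{\max}/h\rceil+1)$-thin.*

*Proof.* Let $b=\max_{j\ne1,m}r_j$. The residue of the coordinate sum modulo $b$ divides $Y$ into $b$ classes, which are $1$-thin and have size $|Y|/b$. List the points class by class, and cut the list into $h$ consecutive parts of length at most $\lceil|Y|/h\rceil$. This length is at most $\lceil b/h\rceil|Y|/b$, so a part meets at most $\lceil b/h\rceil+1$ classes. ∎

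**Theorem 4.5.** *Let $C\subseteq Y$, let $0\le v<I_m$, and let $G_1,\dots,G_{I_m-v}$ be a partition of $Y$ into possibly empty parts. Suppose that each $C\cup G_i$ is $\Delta$-thin and that*
$$r_1|C|+r_m|G_i|\le\Big(1-\frac{M\Delta(\Delta-1)}d\Big)J\quad\text{for all }i. \tag{4.3}$$
*Then $C$ is $m$-separated. It is separated if, in addition, it is $1$-thin, $v\ge M$, and some integer $1\le k<d$ satisfies*
$$r_1|C|\le\lfloor v/M\rfloor k^{M-1},\qquad(r_1+r_m)|C|\le(d-k)^M. \tag{4.4}$$

*Proof.* By Lemma 4.2 and (4.3), the tensors $\mathcal Z(p)$ are generically independent on each of the sets
$$K_i=\{(t,1,y):t\in[r_1],\ y\in C\}\cup\{(1,u,y):u\in[r_m],\ y\in G_i\}.$$

For the first assertion, set $\mathbf a_m(1,y)=\mathbf e_i$ for $y\in G_i$, and split $\mathbb C^{I_m}$ into its coordinate lines. In component $i$, the spaces $T_m(t,1,y)=\mathbb C^{I_m}\otimes\mathcal Z(t,1,y)$ and the remaining terms of (4.1) contribute the tensors $\mathcal Z(p)$, $p\in K_i$, once each. For $i>I_m-v$, only those with $u=1$ and $y\in C$ occur. Hence the sum is direct.

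For the second assertion, let $W$ be the span of the last $v$ coordinate vectors. Set $\mathbf a_m(1,y)=\mathbf e_i$ for $y\in G_i\setminus C$, and take $\mathbf a_m(t,y)$ generic in $W$ for $y\in C$. All terms of (4.1) split along $\mathbb C\mathbf e_1\oplus\cdots\oplus\mathbb C\mathbf e_{I_m-v}\oplus W$. Component $i$ again consists of tensors $\mathcal Z(p)$ with distinct $p\in K_i$.

The component of $W$ consists of the tangent spaces at the $r_1|C|$ points $\mathbf a_m(t,y)\otimes\mathcal Z(t,1,y)$, and of one line inside each space $W\otimes\mathcal Z(1,u,y)$ with $u\ne1$ and $y\in C$. Because $C$ is $1$-thin, these tensors $\mathcal Z(p)$ have no fiber in common. The fibers $\mathbf a_m(t,y)$ are distinct variables as well. Lemma 4.3 and (4.4) show that this component is direct. ∎

## 5. The uniqueness threshold

We now combine Theorems 3.2, 4.1 and 4.5. A simple covering gives an explicit bound, and a more economical one reaches the parameter count.

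### 5.1. An explicit condition

**Theorem 5.1.** *If $I_{\min}>(N-1)r_{\max}$, then $(\mathbf I,\mathbf r)$ is generically unique.*

*Proof.* Put $r=r_{\max}$. The case $r=1$ follows from Theorem 3.1, so assume $r\ge2$. By Theorem 3.2, it suffices to prove local identifiability when all $I_n$ equal $d=(M+1)r$.

For each $m$, divide $Y$ into $r$ classes by the coordinate sum modulo $r$. Each class is $1$-thin and has at most $r^{M-1}$ points. Apply Theorem 4.5 with these classes as the $G_i$, any one of them as $C$, and $v=Mr$, $k=r$, $\Delta=2$. Condition (4.3) holds because
$$2r^M\le(M+1)^{M-1}r^M\le\Big(1-\frac{2M}d\Big)d^M.$$
Condition (4.4) holds because $r_1|C|\le r^M$ and $2r^M\le(Mr)^M$. Thus each $F_m$ is a union of $r$ sets that are both separated and $m$-separated. There are at most $(N-1)r=I_1$ sets in all, and Theorem 4.1 applies. ∎

### 5.2. The sharp condition

**Theorem 5.2.** *Let $N\ge4$.*

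1. *For every $\kappa\ge1$ there is a constant $c=c(N,\kappa)$ such that $(\mathbf I,\mathbf r)$ is generically unique whenever*
$$r_{\max}\le\kappa I_{\min},\qquad\frac{r_{\max}}{r_{\min}}\le\frac{I_{\min}}c,\qquad\theta\le1-\frac c{I_{\min}}. \tag{5.1}$$
2. *If $\theta(1-1/I_{\min})\ge1$, then a generic tuple is not unique. For almost all real tuples, an inequivalent real decomposition exists.*

*Proof.* We first show that (5.1), with $c$ large, implies local identifiability. Write $d=I_{\min}$, so that $d\ge c$. Constants in $O(\cdot)$ depend only on $N$ and $\kappa$, and not on $c$. Reorder the modes so that $\theta_1$ is the largest of the $\theta_n$, and put $\beta=\max_{j\ge2}r_j/\min_{j\ge2}r_j$.

*Step 1: allocation of the rows.* We choose positive numbers $\sigma,\gamma,w_2,\dots,w_N$, with $\sum_mw_m=1$, such that
$$\theta_m\le w_m\sigma,\quad\theta_1+\sigma\le1-\gamma,\quad\frac1{w_m}=O(1),\quad r_1=O(\sigma I_1),\quad\frac\beta d=O\Big(\frac\gamma c\Big). \tag{5.2}$$
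If $\theta_1\le1/(2N)$, then $w_m=1/(N-1)$, $\sigma=1/2$ and $\gamma=1/4$ satisfy (5.2) by (5.1).

Otherwise, the ratios $r_j/I_j$ with $j\ge2$ are at most $\kappa$ and have product greater than $1/(2N)$. Each is therefore at least $1/(2N\kappa^M)$. Since $I_j\ge d$ and $r_j\le\kappa d$, this gives $\beta=O(1)$. Moreover,
$$\theta_m=\theta_1\frac{I_m}{r_m}\frac{r_1}{I_1}$$
lies between two positive constant multiples of $r_1/I_1$. So we may take $\sigma=\sum_{m\ge2}\theta_m$, $w_m=\theta_m/\sigma$ and $\gamma=c/d$.

In both cases $\beta\ge1$ gives $1/d=O(\gamma/c)$. For large $c$, every term $O(1/d)$ below is thus at most $\gamma/4$, and $\gamma d$ exceeds any prescribed constant.

*Step 2: covering $F_m$ by $m$-separated sets.* Put
$$h_m=\lfloor w_m(1-\gamma/4)I_1\rfloor\ge w_m(1-\gamma/2)I_1.$$
Use Lemma 4.4 to partition $Y$ into $h_m$ sets $C$, and also into $I_m$ sets $G_i$. Each $C\cup G_i$ is $\Delta$-thin with $\Delta=O(1)$. Since $r_1|Y|=\theta_mI_1J$, $r_m|Y|=\theta_1I_mJ$ and $J\ge d^2$, we have
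$$
\begin{aligned}
\frac{r_1|C|+r_m|G_i|}J+\frac{M\Delta(\Delta-1)}d
&\le\frac{\theta_mI_1}{h_m}+\theta_1+O(1/d)\\
&\le\frac{\sigma+\theta_1}{1-\gamma/2}+O(1/d)\\
&\le1-\frac\gamma2+O(1/d)\le1.
\end{aligned}
$$
By Theorem 4.5 with $v=0$, every $C$ is $m$-separated. Over all $m$, this step uses at most $(1-\gamma/4)I_1$ sets.

*Step 3: small $1$-thin sets are separated.* Put $\eta=1-\theta_1\ge\sigma+\gamma$ and
$$v=\Big\lfloor\frac{\eta I_m}2\Big\rfloor,\qquad k=\Big\lfloor\frac d2\Big\rfloor,\qquad s=\frac1{4M\kappa3^M}\min\Big\{\frac{\eta d^M}{r_1},\,d^{M-1}\Big\}.$$
Since $\eta d\ge\gamma d$ is large and $r_1\le\kappa d$, we have $s\ge1$, $k\ge d/3$ and $\lfloor v/M\rfloor\ge\eta d/(4M)\ge1$.

Let $C\subseteq Y$ be $1$-thin with $|C|\le s$. The definition of $s$ gives (4.4), and also $r_1|C|\le\eta J/4$. Partition $Y$ into $I_m-v\ge(1-\eta/2)I_m$ sets $G_i$ by Lemma 4.4. Again $\Delta=O(1)$, and
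$$\frac{r_1|C|+r_m|G_i|}J+\frac{M\Delta(\Delta-1)}d\le\frac\eta4+\frac{1-\eta}{1-\eta/2}+O(1/d)\le1-\frac\eta4+O(1/d)\le1.$$
Hence $C$ is separated by Theorem 4.5.

*Step 4: meeting the lines of $F_m$.* Let $\rho=\min_{j\ne1,m}r_j$, and let $L_m$ consist of the points of $Y$ whose coordinate sum is divisible by $\rho$. This set meets every line of $Y$, and $|L_m|=|Y|/\rho\le(\kappa d)^{M-1}$.

The coordinate sum takes at most $M\beta$ values on $L_m$, and each of its level sets is $1$-thin. Cut these level sets into pieces of size at most $\lfloor s\rfloor$. By Step 3 the pieces are separated. By (5.2), the number of pieces needed is at most
$$M\beta+\frac{2(\kappa d)^{M-1}}s=O\Big(\beta+\frac{r_1}{\eta d}\Big)=O\Big(\frac{\beta I_1}d\Big)=O\Big(\frac{\gamma I_1}c\Big).$$
For large $c$, the total over all $m$ is at most $\gamma I_1/4$. Together with Step 2, we have used at most $I_1$ sets. Theorem 4.1 now gives local identifiability. Let $c_0(N,\kappa)$ be a value of $c$ for which Steps 1–4 hold.

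*Step 5: global uniqueness.* Put $c_0=c_0(N,2\kappa)$, and assume (5.1) with $c=2c_0+N$. Decrease every $I_n$ by one. The new storage ratio is at most
$$\frac{\theta}{(1-1/d)^{N-1}}\le\frac{1-c/d}{1-N/d}\le1-\frac{2c_0}d\le1-\frac{c_0}{d-1}.$$
Also $r_{\max}\le2\kappa(d-1)$ and $r_{\max}/r_{\min}\le(d-1)/c_0$. So the smaller format is locally identifiable, and Theorem 3.2 proves part 1.

For part 2, the hypothesis and (2.3) give
$$\dim\ker d\Phi_A\ge\sum_nI_nR_n-\prod_nI_n\ge\frac1d\sum_nI_nR_n\ge\sum_nR_n>g.$$
Near a generic $A$, over $\mathbb C$ or $\mathbb R$, the Jacobian has constant rank. The decompositions of $\Phi(A)$ therefore include a manifold of dimension greater than $g$. The tuples equivalent to $A$ form a finite union of algebraic sets of dimension at most $g$, which cannot contain this manifold. ∎

**Remark 5.1.** The second inequality in (5.1) excludes only extreme imbalance: it follows from the first as soon as $r_{\min}\ge c\kappa$. Under (5.1), the set of Multiple products has dimension exactly
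$$\sum_n(I_n-1)R_n+\prod_nr_n-\prod_n(r_n-1).$$

Equal short dimensions give the generalized triple decomposition of [13]. For cubical tensors its threshold is determined up to an additive constant.

**Corollary 5.3.** *Let $I_1=\cdots=I_N=I\ge2$, $r_1=\cdots=r_N=r$ and $\tau=N^{1/(N-1)}$. Generic factors are unique if $I\ge\tau r+c(N,1)$, and are not unique if $I\le\tau r-1$.*

*Proof.* Here $\theta=(\tau r/I)^{N-1}$. In the first case $r\le I$, $c\le I$ and $\theta\le\tau r/I\le1-c/I$, so (5.1) holds. In the second case $\theta(1-1/I)\ge(1+3/I)(1-1/I)\ge1$. ∎

### 5.3. Uniqueness of the factor functions in IMTD

In IMTD [13], each factor is a function $\mathcal A_{\Theta_n}(x)$ of a coordinate $x\in\Omega_n$, computed by a network with a linear output layer. Thus
$$\operatorname{vec}\mathcal A_{\Theta_n}(x)=\mathbf H_n\boldsymbol\phi_n(x),\qquad\mathbf H_n\in\mathbb R^{R_n\times I_n},$$
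where $\boldsymbol\phi_n:\Omega_n\to\mathbb R^{I_n}$ is the last hidden layer and $I_n$ now denotes its width. The represented function is
$$f(x_1,\dots,x_N)=[\mathcal A_{\Theta_1}(x_1)\cdots\mathcal A_{\Theta_N}(x_N)].$$
We call two systems of factor functions equivalent if they differ by a scaling and by permutations that do not depend on the coordinates.

**Theorem 5.4.** *Fix hidden layers such that the components of each $\boldsymbol\phi_n$ are linearly independent on $\Omega_n$.*

1. *Suppose that $(\mathbf I,\mathbf r)$ is generically unique. Then, for almost all output weights $\mathbf H_n$, every system of functions $\mathcal B_n$ with short dimensions $\mathbf r$ that represents $f$ is equivalent to the system $\mathcal A_{\Theta_n}$. The $\mathcal B_n$ need not be networks.*
2. *If $\theta(1-1/I_{\min})\ge1$, then for almost all output weights an inequivalent system with the same hidden layers represents $f$.*

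*Proof.* By linear independence, there are $I_n$ points of $\Omega_n$ such that the matrix $\boldsymbol\Psi_n$ with rows $\boldsymbol\phi_n(x)^\top$ at these points is invertible. On the resulting grid, $f$ equals $\Phi(A)$ with $\mathbf A_n=\boldsymbol\Psi_n\mathbf H_n^\top$.

In part 1, this tuple is unique and regular for almost all weights. After one scaling and one choice of permutations, $\mathcal B_n$ therefore agrees with $\mathcal A_{\Theta_n}$ on the grid. Now let $x_n=x$ be arbitrary and keep the other coordinates on the grid. By (2.2),
$$\mathbf E_n(A)\operatorname{vec}\big(\mathcal B_n(x)-\mathcal A_{\Theta_n}(x)\big)=0.$$
Since $\mathbf E_n(A)$ has full column rank, the functions agree at $x$.

For part 2, Theorem 5.2 gives a real tuple $B$ that has the same product as $(\mathbf H_1^\top,\dots,\mathbf H_N^\top)$ and is not equivalent to it. By (2.1), the functions $\mathbf B_n^\top\boldsymbol\phi_n$ also represent $f$. They are inequivalent to the original functions because the $\boldsymbol\Psi_n$ are invertible. ∎

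**Remark 5.2.** For $N=4$ and equal short dimensions, each network has $r^3$ outputs. With independent hidden features and generic output weights, a last hidden layer of width $4^{1/3}r+O(1)$ already suffices for $f$ to determine all of them up to equivalence.

## 6. Conclusion

We have shown that Multiple decomposition of order at least four has the kind of uniqueness known for CP decomposition, which triple decomposition and tensor networks on graphs lack. For comparable dimensions, generic factors are determined up to permutation and scaling until their storage comes within a factor $1-O(1/I_{\min})$ of the size of the tensor, and uniqueness fails just above that size. The same threshold governs the factor functions of IMTD.

We have not determined the exact transition inside this window. For highly unbalanced dimensions, the explicit conditions of Theorems 3.1 and 5.1 need not be sharp. Our proof also gives no efficient way to recover the factors near the threshold, and finding one is a natural next problem.
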